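# The Speed of Self-Improvement: Tight Limits for Coherence Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a model improve its own answers by coherence optimization? Qiu et al. (2026) show that Gibbs sampling converges to coherent policies, but give no rate. We determine the best rate that any prior can achieve. If the prior has a small entropy of $h$ nats per context, a sampler started from that prior at inverse temperature $\beta>1$ needs at least order $\Delta/h+\Delta^2/((\beta-1)h^2)$ sweeps to change its expected accuracy by $\Delta$. This holds for every prior and every ground truth, and we construct priors that match it. In the low-temperature limit, the optimum is $(1+o(1))\frac{\pi^2}{6}\cdot\frac{\Delta}{h}$ sweeps. The same law governs overoptimization: a prior equal to the data-generating distribution can lose accuracy at the optimal rate.

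## 1 Introduction

Qiu et al. (2026) explain feedback-free self-improvement as a search for answers that have a short joint description under a pretrained prior. Two results support this account. Short descriptions generalize (their Theorem 5.2), and Gibbs sampling eventually finds short descriptions (their Theorem 4.2). They note that convergence may be slow for unfavorable priors, which leaves open how fast it can be for favorable ones.

We show that the two results pull against each other. A short description is itself a barrier to fast improvement, whatever the prior.

**The Problem (Rate of Improvement).** The generalization bound is informative only when a policy's description is shorter, in bits, than the number $N$ of supervised samples. With $n\gg N$ contexts, the description length $h$ per context is then small. We ask how many sweeps over the contexts are needed to change accuracy by $\Delta$ in this regime.

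**The Obstacle (Random Order).** The sampler visits contexts at random. When many corrections are in progress, the current policy records which ones happen to be finished, and this record takes up description length. A coherent policy therefore has room for few corrections at a time. We prove that each net correction costs $\zeta(2)=\sum_k k^{-2}\approx1.645$ nats held for one sweep.

**The Construction (Traveling Fronts).** Any suitably regular trajectory that respects an entropy balance can be programmed into a prior. Programming a front of corrections that travels across the contexts gives matching upper bounds.

**Contributions.**

1. We prove a speed limit for every prior (Theorem 4.4). Its main ingredient is an entropy inequality for random sets, which applies to arbitrary update rules (Theorem 4.3).
2. We show that the limit is tight up to absolute constants at every $\beta>1$, and that the constant $\zeta(2)$ is exact at low temperature (Theorem 5.3). This holds for both gains and losses.
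3. We deduce that, once the generalization bound certifies a policy, further improvement takes order $n^2/N$ model calls (Corollary 4.5).

## 2 Related Works

**Feedback-Free Self-Improvement.** Wen et al. (2025) and Karan and Du (2025) improve language models by stochastic search over their own outputs. Huang et al. (2025) prove query lower bounds for sharpening a model in terms of a coverage coefficient. Those bounds come from hard instances. Ours applies to every instance, but to a narrower class of algorithms.

**Lower Bounds for Single-Site Dynamics.** Hayes and Sinclair (2007) show that Glauber dynamics on bounded-degree graphs needs $\Omega(\log n)$ sweeps to mix. We assume no graph structure, and we bound the time needed to move accuracy by a constant. The Carne–Varopoulos inequality (Carne, 1985; Varopoulos, 1985) also applies without graph structure. For $\beta\ge2$ it gives order $\Delta^2/(\beta h)$ sweeps, which is short by a factor of order $1/h$ at fixed $\beta$.

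**Thermodynamic Speed Limits.** The closest earlier results bound the displacement of a Markov process by its entropy production and its activity (Shiraishi et al., 2018). There are versions for multipartite systems (Tasnim and Wolpert, 2021) and for Wasserstein distance (Van Vu and Saito, 2023). Our inequality (3) adapts their Cauchy–Schwarz argument, using Shannon entropy in place of activity. The entropy production available to the sampler grows with $\beta$, so that argument gives nothing in the limit $\beta\to\infty$ that defines coherence optimization. Our inequality (2) covers this limit by a different method. To our knowledge, it and the matching construction are new.

## 3 Defining the Speed of Self-Improvement

Logarithms are natural. We write $H$ for entropy, $H_b$ for binary entropy, and $\mathrm{kl}$ for binary relative entropy.

### 3.1 The Sampler

Let $\mathcal S$ be a set of $n$ contexts, each with finitely many behaviors. A *d-policy* $\pi$ selects one behavior per context. A *prior* $\mathcal P$ is a distribution with full support on d-policies, possibly already trained on supervised samples. The *coherence* of $\pi$ is $\chi(\pi)=\ln\mathcal P(\pi)$, and $-\chi(\pi)$ is its description length.

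The *accuracy* $\alpha(\pi)$ is the fraction of contexts on which $\pi$ agrees with a ground truth $\pi^*$. Our lower bounds hold for every fixed $\pi^*$. By averaging, they also hold for a random $\pi^*$ that is independent of the run.

Fix $\beta>1$ and give each context an independent Poisson clock of rate one. When the clock of $s$ rings, the *Gibbs sampler* redraws $\pi(s)$ from $\mathrm X^\beta\propto\mathcal P^\beta$, conditioned on all other behaviors. Let $\pi_t$ be the state at time $t$, and let $\rho_t$ be its law. One unit of time is a *sweep*, and costs $n$ model calls on average.

This is Algorithm 1 of Qiu et al., run for a Poisson number of steps. Each step moves accuracy by at most $1/n$, so running exactly $nt$ steps instead changes expected accuracy by at most $\sqrt{t/n}$.

### 3.2 The Description Budget

**Definition 3.1 (Budget).** Let
$$F(t)=-\mathbb E\chi(\pi_t)+\frac{\mathrm{KL}(\rho_t\|\mathcal P)}{\beta-1}.$$
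A run has *budget* $h$ if $F(0)\le hn$.

A run started from $\pi_0\sim\mathcal P$ has budget $H(\mathcal P)/n$. A run started from a fixed $\pi_0$ has budget $-\frac{\beta}{\beta-1}\chi(\pi_0)/n$.

**Lemma 3.2 (The Budget Is Never Exceeded).** *The function $F$ is nonincreasing, and $H(\pi_t)\le-\mathbb E\chi(\pi_t)\le F(t)$.*

*Proof.* The quantity $(\beta-1)F(t)=-\beta\,\mathbb E\chi(\pi_t)-H(\pi_t)$ differs by a constant from $\mathrm{KL}(\rho_t\|\mathrm X^\beta)$. The latter is nonincreasing because $\mathrm X^\beta$ is stationary. Both inequalities follow from $\mathrm{KL}(\rho_t\|\mathcal P)\ge0$. ∎

**Definition 3.3 (Optimal Time).** $T^*(\Delta,h,\beta)$ is the infimum of the times $t$ at which some run with budget $h$ satisfies $|\mathbb E\alpha(\pi_t)-\mathbb E\alpha(\pi_0)|\ge\Delta$. The infimum ranges over all $n$, behavior sets, priors, initial laws and ground truths.

**Example 3.4 (Dominoes).** Let behaviors be bits, and let $\pi^*=1^n$. Give the string $1^k0^{n-k}$ weight $2^{k/n}$, give every other string weight $2^{-n}$, and normalize. The start $0^n$ has description length at most $\ln(2n+3)$.

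As $\beta\to\infty$, only the leftmost zero can change. A left-to-right pass would correct every answer in $n$ calls, while the Gibbs sampler needs about $n^2$. Could another prior, with an equally coherent start, do much better? Theorem 4.4 shows that all of them need order $n^2/\ln n$ calls.

## 4 A Speed Limit for Coherence Optimization

Suppose a context will be corrected at its next visit. After time $u$ it is still wrong with probability $e^{-u}$, so it carries entropy $H_b(e^{-u})$. The total is
$$\int_0^\infty H_b(e^{-u})\,du=\int_0^1\frac{H_b(a)}{a}\,da=\int_0^1\frac{-\ln(1-a)}{a}\,da=\zeta(2).\tag{1}$$
An algorithm might try to pay less by correlating its corrections, or by making tentative changes and later undoing them. We show that neither helps.

### 4.1 The Cost of a Correction

An *$x$-thinning* $A_x$ of a random set $A\subseteq\mathcal S$ keeps each element independently with probability $x$. Write $I_x(A)=I(A;A_x)$ for the mutual information, and let $\ell(z)=-\ln(1-z)$.

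**Lemma 4.1 (Thinning Inequality).** *Let $\gamma\in(0,1)$, and suppose the random set $A'\subseteq\mathcal S$ almost surely contains a $\gamma$-thinning of $A$. For every $x\in(0,1]$,*
$$\ell(\gamma x)\,\big(\mathbb E|A|-\mathbb E|A'|\big)\le I_x(A')-I_{\gamma x}(A).$$

*Proof.* See Appendix B.1.

**Definition 4.2 (Revision Process).** Random d-policies $\pi_0,\dots,\pi_K$ form a *$\gamma$-revision process* if each $\pi_k$ agrees with $\pi_{k-1}$ on a retained set of contexts. This set is independent of $\pi_{k-1}$ and contains each context independently with probability $\gamma$.

The remaining answers may be chosen by any rule, even one that knows $\pi^*$. The training-friendly sampler of Qiu et al. is an example, when its retained set is drawn by independent coins.

**Theorem 4.3 (Cost of Correction).** *Let $0<h\le1$. Every $\gamma$-revision process with $H(\pi_k)\le hn$ for all $k$ satisfies*
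$$|\mathbb E\alpha(\pi_K)-\mathbb E\alpha(\pi_0)|\le\frac{h}{c(\gamma)}\left(K+\frac{\ln(e/h)}{\ln(1/\gamma)}\right),\qquad c(\gamma)=\ln\prod_{j\ge1}\frac1{1-\gamma^j}.$$

*Proof.* See Appendix B.2.

The entropy hypothesis holds whenever the iterates have expected description length at most $hn$ under some prior. The product in $c(\gamma)$ is Euler's generating function for integer partitions, and its growth as $\gamma\to1$ supplies the constant $\zeta(2)$.

### 4.2 Consequences for Gibbs Sampling

**Theorem 4.4 (Speed Limit).** *Consider any run with budget $0<h\le1$, and let $\Delta_t=|\mathbb E\alpha(\pi_t)-\mathbb E\alpha(\pi_0)|$. For all $t\ge0$,*
$$\Delta_t\le\frac{h}{\zeta(2)}\Big(t+\ln\frac eh\Big),\tag{2}$$
$$\Delta_t\le h\sqrt{\frac{(\beta-1)\,t}{8\ln2}}+\frac{(\beta-1)h}{2}.\tag{3}$$

*Proof.* See Appendix B.3.

This also limits convergence. If $\mathrm X^\beta$ is more accurate than the start by $2\Delta$, then $\rho_t$ stays at total variation distance at least $\Delta$ from it until both right-hand sides reach $\Delta$.

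Now suppose that Theorem 5.2 of Qiu et al. certifies a generalization gap of at most $\varepsilon$ for $\pi_0$ from $N$ samples. Their bound exceeds $\sqrt{-\log_2\mathcal P(\pi_0)/N}$, so this forces $-\chi(\pi_0)\le\varepsilon^2N\ln2$.

**Corollary 4.5 (Certified Policies Improve Slowly).** *Let $\beta\ge2$ and $\nu=\varepsilon^2N/n\le1/2$. From any $\pi_0$ with $-\chi(\pi_0)\le\varepsilon^2N\ln2$, changing expected accuracy by $\Delta$ takes at least $\Delta/\nu-\ln(2/\nu)$ sweeps.*

*Proof.* Since $2\ln2<\zeta(2)$, the run has budget $\zeta(2)\nu\le1$. Apply (2), using $e/\zeta(2)<2$. ∎

For fixed $\Delta$ and $\nu\to0$, this is $(1-o(1))\Delta n^2/(\varepsilon^2N)$ model calls.

## 5 Optimality of the Speed Limit

A matching construction faces two difficulties. Every update must come from one fixed prior. The sampler must also start from that prior's own sample and then travel to policies the prior almost never produces.

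### 5.1 Programming a Trajectory into a Prior

Take binary behaviors. Split the contexts into $m$ groups of sizes $w_jn+O(1)$, where the weights $w_j>0$ sum to one. Let $x_j(\pi)$ be the fraction of ones in group $j$, and put $\bar H(x)=\sum_jw_jH_b(x_j)$. If updates in group $j$ return a one with probability $b_j$, that fraction drifts at rate $b_j-x_j$.

**Definition 5.1 (Admissible Schedule).** A *schedule* is a continuous, piecewise $C^1$ curve $y:[0,T]\to(0,1)^m$ whose *control* $b=y+y'$ stays in a compact subset of $(0,1)^m$. Its *margin* is
$$G(t)=\int_0^t\sum_jw_j\,y_j'\,\big(\operatorname{logit}y_j-\beta^{-1}\operatorname{logit}b_j\big)\,du.$$
The schedule is *admissible* if

- $y_1(0)>1/2$ and $\inf y_1'>0$, and
- $G'(0+)>0$ and $G>0$ on $(0,T]$.

The first condition lets group 1 serve as a clock. Storing time in the state is an old way to make a protocol autonomous (Feynman, 1985). The second condition will make the trajectory exponentially unlikely under the prior.

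**Lemma 5.2 (Realization).** *Fix an admissible schedule and $\eta>0$. Let $\mathcal Q$ be the product law with mean $y_j(0)$ in group $j$. For each large $n$ there is a prior $\mathcal P$, within total variation distance $e^{-\Omega(n)}$ of $\mathcal Q$, such that the sampler started from $\pi_0\sim\mathcal P$ satisfies*
$$\Pr\Big[\sup_{t\le T}\|x(\pi_t)-y(t)\|_\infty>\eta\Big]\to0\quad\text{as }n\to\infty.$$
*Moreover, $H(\mathcal P)/n\to\bar H(y(0))$.*

*Proof.* See Appendix C.1.

### 5.2 The Optimal Number of Sweeps

**Theorem 5.3 (Optimal Time).** *Fix $\Delta\in(0,1)$ and write $r=\Delta/((\beta-1)h)$. As $h\to0$, uniformly in $\beta>1$,*
$$(1-o(1))\max\{\zeta(2),\,8(r-1)\ln2\}\le\frac h\Delta\,T^*\le(1+o(1))\,\zeta(2)\big(\sqrt{2r}+\sqrt{1+2r}\big)^2.$$
*In particular, with absolute implied constants,*
$$T^*=\Theta\!\left(\frac\Delta h+\frac{\Delta^2}{(\beta-1)h^2}\right),$$
*and $T^*\sim\zeta(2)\Delta/h$ when $\beta h\to\infty$.*

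*The upper bound is achieved by a binary prior with $\pi_0\sim\mathcal P$. That run gains at least $\Delta$ in expected accuracy if $\pi^*=1^n$, and loses at least $\Delta$ if $\pi^*$ is drawn independently from $\mathcal P$.*

*Proof.* See Appendix C.2.

**Scope of the optimality.** The lower bound holds for all priors. The upper bound uses a designed prior, with $n$ large in terms of $h$ and $\beta$. Thus the speed limit cannot be strengthened beyond the stated constants, although a particular language model may be much slower.

**Practical implications.** Qiu et al. suggest early stopping and higher temperature as remedies for overoptimization. Theorem 4.4 gives both a guarantee, and Theorem 5.3 shows that the safe stopping time has the right order even for a perfect prior. The theorem also locates the useful range of temperatures. The best possible speed grows with $\beta$ until $\beta-1$ is of order $\Delta/h$, and then saturates.

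## 6 Conclusion

Description length controls both how well a policy generalizes and how quickly random-order revision can change it. We determined the second relationship up to constants at every $\beta>1$, and with the exact constant at low temperature.

### Limitations and Future Work

The bounds are most informative for short, mutually predictable answers. For long free-form answers, $h$ is large and they can be vacuous. The exact constant remains open when $r$ does not tend to zero, and we do not claim that $c(\gamma)$ is optimal for fixed $\gamma$. Finally, Example 3.4 shows that random order is essential. Letting the model choose which context to revisit may therefore be much faster.

## A Frequently Asked Questions

**Can annealing beat the limit?**

*Critique: Practical samplers lower the temperature as they run.*

Raising $\beta$ can only decrease $F$. Lemma 3.2 therefore survives increases of $\beta$ at predetermined times, and so does (2).

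**Does the argument need the chain rule?**

*Critique: A language model's conditionals need not come from one joint distribution.*

Theorem 4.3 does not need it. It suffices that the iterates remain likely under the model with contexts presented in one fixed order. The Gibbs structure is used to guarantee this automatically, and to prove (3).

## B Proofs for the Speed Limit

### B.1 Proof of Lemma 4.1

Let $B\subseteq A'$ be the $\gamma$-thinning of $A$, and put $z=\gamma x$. Let $R$ be an $x$-thinning of $\mathcal S$, independent of $(A,B,A')$. Let $U$ and $V$ be the indicator vectors of $A'\cap R$ and $B\cap R$. These sets are an $x$-thinning of $A'$ and a $z$-thinning of $A$, so
$$I_x(A')=H(U)-H_b(x)\,\mathbb E|A'|,\qquad I_z(A)=H(V)-H_b(z)\,\mathbb E|A|.$$
We have $H_b(z)-\ell(z)=z\ln\frac{1-z}z$ and $z\,\mathbb E|A|=x\,\mathbb E|B|$. The claim is therefore equivalent to
$$H(U)-H(V)+\big(\ell(z)-H_b(x)\big)\mathbb E|A'|+x\ln\tfrac{1-z}{z}\,\mathbb E|B|\ge0.\tag{4}$$

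We reduce (4) to one coordinate by a telescoping identity familiar from network information theory (cf. Csiszár and Körner, 1978). Number the contexts and let $W_s=(U_1,\dots,U_{s-1},V_{s+1},\dots,V_n)$. Then
$$H(U)-H(V)=\sum_s\big[H(U_s\mid W_s)-H(V_s\mid W_s)\big].$$
Put $a_s=\Pr[s\in A'\mid W_s]$ and $b_s=\Pr[s\in B\mid W_s]$, so that $b_s\le a_s\le1$. The event $s\in R$ is independent of $(W_s,A',B)$. Given $W_s$, the bits $U_s$ and $V_s$ thus have means $xa_s$ and $xb_s$.

It follows that the left side of (4) equals $\sum_s\mathbb E[f(a_s)-g(b_s)]$, where
$$f(a)=H_b(xa)+\big(\ell(z)-H_b(x)\big)a,\qquad g(b)=H_b(xb)-xb\ln\tfrac{1-z}z.$$
The identity $\mathrm{kl}(u\|z)=\ell(z)-H_b(u)+u\ln\frac{1-z}z$ gives
$$f(b)-g(b)=b\,\mathrm{kl}(x\|z)\ge0,\qquad f(1)-g(b)=\mathrm{kl}(xb\|z)\ge0.$$
Since $f$ is concave, $f(a)\ge g(b)$ for every $a\in[b,1]$. This proves (4). ∎

### B.2 Proof of Theorem 4.3

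Let $A_k$ be the set of contexts that $\pi_k$ answers incorrectly. Retained errors remain errors, so $A_k$ contains a $\gamma$-thinning of $A_{k-1}$.

We have $I_x(A_k)\le H(A_k)\le hn$. With $R$ an independent $x$-thinning of $\mathcal S$, we also have $I_x(A_k)\le H(A_k\cap R\mid R)\le xn$. Hence $\Phi_k=\sum_{j\ge1}I_{\gamma^j}(A_k)$ satisfies
$$0\le\Phi_k\le n\int_0^\infty\min\{h,\gamma^u\}\,du=\frac{hn\ln(e/h)}{\ln(1/\gamma)}.$$
Sum Lemma 4.1 over $x=1,\gamma,\gamma^2,\dots$. Since $I_1(A_k)=H(A_k)$, we obtain
$$c(\gamma)\big(\mathbb E|A_{k-1}|-\mathbb E|A_k|\big)\le H(A_k)+\Phi_k-\Phi_{k-1}.$$
Summing over $1\le k\le K$ and dividing by $n\,c(\gamma)$ bounds the gain in accuracy. The same argument, applied to the sets of correct answers, bounds the loss. ∎

### B.3 Proof of Theorem 4.4

**Inequality (2).** Let $t>0$, and observe the sampler at multiples of $\tau=t/K$. A context is retained if its clock does not ring, so this is an $e^{-\tau}$-revision process. Lemma 3.2 and Theorem 4.3 give
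$$\tau\,c(e^{-\tau})\,\Delta_t\le h\big(t+\ln(e/h)\big).$$
Expanding the logarithms in $c$ gives $\tau c(e^{-\tau})=\sum_{k\ge1}\frac{\tau}{k(e^{k\tau}-1)}$. The $k$th term is at most $k^{-2}$ and tends to $k^{-2}$ as $\tau\to0$. Letting $K\to\infty$ proves (2).

**Inequality (3).** For $t>0$, the law $\rho_t$ has full support. Given the behaviors outside $s$, let $p_s$ and $q_s$ be the conditional laws of the behavior at $s$ under $\rho_t$ and $\mathrm X^\beta$. Put $u_s=p_s(\pi^*(s))$ and $v_s=q_s(\pi^*(s))$. An update at $s$ replaces $p_s$ by $q_s$. With expectations under $\rho_t$, the forward equation gives
$$n\frac{d}{dt}\mathbb E\alpha(\pi_t)=\sum_s\mathbb E[v_s-u_s],$$
$$D(t):=-(\beta-1)F'(t)=\sum_s\mathbb E\big[\mathrm{KL}(p_s\|q_s)+\mathrm{KL}(q_s\|p_s)\big].$$

Let $J_s=|v_s-u_s|$ and $d_s=(v_s-u_s)(\operatorname{logit}v_s-\operatorname{logit}u_s)$. Data processing gives $\sum_s\mathbb Ed_s\le D$.

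The derivative of $\operatorname{logit}a$ is $1/(a(1-a))$. The average of $a(1-a)$ between $u_s$ and $v_s$ is at most $u_s(1-u_s)+J_s/2$. By Jensen's inequality, $J_s^2\le d_s\big(u_s(1-u_s)+J_s/2\big)$, and so
$$J_s\le\sqrt{d_s\,u_s(1-u_s)}+d_s/2.$$

The function $H_b(u)/(u(1-u))=\sum_{k\ge1}\big(u^{k-1}+(1-u)^{k-1}\big)/k$ is convex and symmetric about $1/2$, so its minimum is $4\ln2$. Also $H_b(u_s)\le H(p_s)$. The entropy chain rule, the fact that conditioning reduces entropy, and Lemma 3.2 now give
$$4\ln2\sum_s\mathbb E[u_s(1-u_s)]\le\sum_s\mathbb EH(p_s)\le H(\pi_t)\le F(t).$$
By Cauchy–Schwarz,
$$n\Big|\frac d{dt}\mathbb E\alpha(\pi_t)\Big|\le\sqrt{\frac{DF}{4\ln2}}+\frac D2.$$
Since $F$ is continuous and nonnegative, $\int_0^tD\le(\beta-1)hn$ and $\int_0^tDF\le(\beta-1)(hn)^2/2$. Integrating, with Cauchy–Schwarz in time, proves (3). ∎

## C Proofs for Optimality

### C.1 Proof of Lemma 5.2

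Write $p=y(0)$ and $\Lambda(x)=\sum_jw_j\,\mathrm{kl}(x_j\|p_j)$. Define $b^*$ by $\operatorname{logit}b_j^*=\beta\operatorname{logit}p_j$. This is the control that the product prior $\mathcal Q$ induces.

**Step 1: Smoothing.** We first replace $y$ by a smooth schedule within distance $\eta/2$ whose control initially equals $b^*$. We preserve $y(0)=p$, $\inf y_1'>0$, and $G>0$ on $(0,T]$.

Restrict controls to a compact box in $(0,1)^m$ containing $p$, $b^*$ and the range of $b$. Each control determines a curve in that box through $y'=b-y$ and $y(0)=p$. The curve and its margin depend continuously, in the uniform norm, on the control in $L^1$.

Replace $b$ by $b^*$ on $[0,2\tau]$. For small $\tau$, the new margin is positive on each of three intervals:

- On $(0,2\tau]$ it equals $\Lambda(y(t))$, which is positive because $b_1^*>p_1$.
- Its derivative is a continuous function of $(y,b)$, positive at $p$ and the original $b(0+)$. Also $\|y(t)-p\|_\infty\le t$. So the margin increases on $[2\tau,t_1]$, for some $t_1>0$ independent of $\tau$.
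- On $[t_1,T]$ it is positive by continuous dependence.

The bound $\inf y_1'>0$ holds on $[0,2\tau]$ because $b_1^*>p_1$, and afterwards by continuous dependence.

Now extend the control by constants outside $[0,T]$, and convolve it with a smooth probability density of very small support. This leaves $[0,\tau]$ unchanged. On $[\tau,T]$ the margin was bounded away from zero, so it stays positive. The new $b_1(t)$ averages values that exceed the old $y_1$ at nearby times by a fixed amount, so $\inf y_1'>0$ persists. The smooth schedule extends slightly beyond $T$ with $y_1'>0$.

**Step 2: The prior.** Let $\theta_j(t)=\beta^{-1}\operatorname{logit}b_j(t)-\operatorname{logit}p_j$, which vanishes on $[0,\tau]$. For $x_1$ in the range of $y_1$, set $t=y_1^{-1}(x_1)$ and
$$V(x)=\int_0^t\sum_jw_j\theta_jy_j'\,du+\sum_jw_j\theta_j(t)\big(x_j-y_j(t)\big).$$
This is zero when $x_1\le y_1(\tau)$, so it extends smoothly by zero to $x_1\le p_1$.

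The partial derivative of the right side in $t$ is $\sum_jw_j\theta_j'(t)(x_j-y_j(t))$, which vanishes on the curve. Also $\frac d{dt}\Lambda(y)=\sum_jw_jy_j'(\operatorname{logit}y_j-\operatorname{logit}p_j)$. Hence
$$\partial_jV(y(t))=w_j\theta_j(t),\qquad V(y(t))=\Lambda(y(t))-G(t).$$
In particular, $\max\{V,0\}<\Lambda$ on an open neighborhood of the compact arc $y([\tau,T])$.

Choose a smooth cutoff $\psi$ with values in $[0,1]$, compactly supported in that neighborhood and equal to one near the arc. Put $\tilde V=\psi V$, extended by zero. Then $\partial_j\tilde V(y(t))=w_j\theta_j(t)$ for all $t\le T$. For $t\le\tau$, this holds because both $V$ and its gradient vanish at $y(t)$. Define
$$\mathcal P(\pi)\propto\mathcal Q(\pi)\exp\big(n\tilde V(x(\pi))\big).$$

The vector $x(\pi)$ takes at most $(n+1)^m$ values, and each value $x$ has $\mathcal Q$-probability at most $e^{-n\Lambda(x)+O(1)}$. On the support of $\psi$, both $\Lambda$ and $\Lambda-\tilde V$ are bounded below by a positive constant. So $\mathcal Q$ and $\mathcal Qe^{n\tilde V}$ both give this region mass $e^{-\Omega(n)}$, and they agree elsewhere. This proves the total variation claim. Fano's inequality, applied to an optimal coupling, then gives $|H(\mathcal P)-H(\mathcal Q)|=O(1)$.

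**Step 3: The trajectory.** We use the standard fluid-limit argument (Kurtz, 1970). By Taylor's theorem, an update in group $j$ returns a one with probability $B_j(x(\pi))+O(1/n)$, uniformly in $\pi$, where
$$\operatorname{logit}B_j(x)=\beta\big(\operatorname{logit}p_j+\partial_j\tilde V(x)/w_j\big).$$
The map $B$ is Lipschitz on $[0,1]^m$, and $B(y(t))=b(t)$. Thus $y'=B(y)-y$, while
$$x(\pi_t)=x(\pi_0)+\int_0^t\big(B(x(\pi_u))-x(\pi_u)\big)du+M_t+O(1/n)$$
for a martingale $M$. Its jumps have size $O(1/n)$ and total rate at most $n$, so Doob's inequality gives $\mathbb E\sup_{t\le T}\|M_t\|^2=O(1/n)$. By Step 2, $x(\pi_0)\to p$ in probability. Grönwall's inequality shows that $x(\pi_t)$ converges to the smoothed schedule, uniformly on $[0,T]$, in probability. ∎

### C.2 Proof of Theorem 5.3

**Lower bound.** Inequality (2) gives $T^*\ge\zeta(2)\Delta/h-\ln(e/h)$. For $r\ge1$, inequality (3) gives
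$$T^*\ge8\ln2\,(\beta-1)(r-\tfrac12)^2\ge8\ln2\,(\beta-1)\,r(r-1)=8\ln2\,(r-1)\,\Delta/h.$$

**The front.** For $\varphi>0$, let $\omega$ solve $\omega'=b-\omega$ with $\operatorname{logit}b=\operatorname{logit}\omega+\varphi$. Then $\omega$ increases from $0$ to $1$ over the real line, and
$$\frac{dt}{d\omega}=\frac1{(e^\varphi-1)\,\omega(1-\omega)}+\frac1{1-\omega}.$$
Put $\kappa=1+2/(e^\varphi-1)\le1+2/\varphi$. By (1) and the symmetry of $H_b$,
$$\int_{-\infty}^\infty H_b(\omega(t))\,dt=\zeta(2)\kappa.\tag{5}$$
The passage from $\delta$ to $1-\delta$ takes time $L=\kappa\ln\frac{1-\delta}\delta$.

**The schedule.** Fix $\lambda\in(0,1)$, and set
$$\delta=h^2,\qquad W=\Delta+h,\qquad w_1=\frac{h-H_b(\delta)}{H_b(2/3)}\le2h,\qquad h_1=h-3H_b(\delta),$$
$$\varphi=\frac{(\beta-1)\lambda h_1}{W+w_1},\qquad v=\frac{(1-\lambda)h_1}{\zeta(2)\kappa},\qquad T=2L+\frac Wv.$$
Here $h_1\sim h$ and $W+w_1\to\Delta$. Throughout, $h$ is small in terms of $\Delta$ alone. There are three kinds of groups.

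- The clock group has weight $w_1$. It starts at $2/3$ and follows a translate of $\omega$ at all times.
- There are $k=\lceil1/\delta\rceil$ working groups, each of weight $W/k$. The $i$th rests at $\delta$ until time $L+(i-1)W/(kv)$. It then follows a translate of $\omega$ to $1-\delta$ and rests there.
- One idle group has the remaining weight and rests at $\delta$.

All working groups finish by time $T$. The initial entropy is $\bar H(y(0))=h-w_1H_b(\delta)<h$.

**Admissibility.** The clock conditions hold by construction. On $[0,L]$ only the clock moves, and
$$\beta G'=w_1y_1'\big((\beta-1)\operatorname{logit}y_1-\varphi\big)>0,$$
because $\operatorname{logit}y_1\ge\ln2$ and $\varphi\le(\beta-1)h/\Delta$.

Every moving group has $\operatorname{logit}b_j=\operatorname{logit}y_j+\varphi$. Since $H_b'=-\operatorname{logit}$, at all times
$$\beta G(t)=(\beta-1)\big[\bar H(y(0))-\bar H(y(t))\big]-\varphi\sum_jw_j\big(y_j(t)-y_j(0)\big).\tag{6}$$

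Let $t\ge L$. The clock has passed $1-\delta$, so it and the resting groups contribute at most $H_b(\delta)$ to $\bar H(y(t))$. The moving working groups sample the unimodal function $H_b\circ\omega$ at spacing $W/(kv)$. A sum of such samples is at most the integral divided by the spacing, plus the maximum. By (5), these groups contribute at most
$$v\zeta(2)\kappa+\frac Wk\ln2\le(1-\lambda)h_1+H_b(\delta).$$
Hence $\bar H(y(0))-\bar H(y(t))>\lambda h_1$. The subtracted term in (6) is at most $\varphi(W+w_1)=(\beta-1)\lambda h_1$. So $G(t)>0$, and the schedule is admissible.

**Accuracy.** Apply Lemma 5.2. For large $n$, the run has budget $h$. If $\pi^*=1^n$, expected accuracy rises by at least $W(1-2\delta)$, up to an error $O(\eta)+o(1)$ as $n\to\infty$.

If instead $\pi^*\sim\mathcal P$ independently, its answers in group $j$ have mean $y_j(0)+o(1)$. Up to the same error, expected accuracy changes by
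$$\sum_jw_j\big(2y_j(0)-1\big)\big(y_j(T)-y_j(0)\big)\le-W(1-2\delta)+w_1/9.$$
Now $W(1-2\delta)-w_1/9\ge\Delta+h-2h^2-2h/9>\Delta$. Both accuracy claims follow by taking $\eta$ small and $n$ large.

**Time.** We have $L\le2\kappa\ln(1/h)$ and $\kappa\le(1+o(1))(1+2r/\lambda)$. Therefore, as $h\to0$, uniformly in $\beta$ and $\lambda$,
$$T\le(1+o(1))\,\zeta(2)\frac\Delta h\cdot\frac{1+2r/\lambda}{1-\lambda}=(1+o(1))\,\zeta(2)\frac\Delta h\left(\frac{2r}\lambda+\frac{1+2r}{1-\lambda}\right).$$
The minimum of the last factor over $\lambda\in(0,1)$ is $(\sqrt{2r}+\sqrt{1+2r})^2$, which proves the upper bound.

This factor is at most $2+8r$ and tends to $1$ as $r\to0$. The maximum in the lower bound is at least $(1+r)/2$. The two remaining claims follow. ∎
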